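\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite,geometry,enumerate,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}

\newcommand{\conv}{\mathrm{conv}\,}
\newcommand{\aff}{\mathrm{aff}\,}
\newcommand{\inte}{\mathrm{int}\,}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Halt}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Undecidability of Finite Convergence of the Circumcentered-Reflection Method on Polyhedral Cones in $\R^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

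\begin{document}
\maketitle

\begin{abstract}
On two closed convex cones in $\R^2$, the Circumcentered-Reflection Method (CRM) is known to reach a feasible point within three steps. We prove that in $\R^3$ finite convergence is undecidable. There are two fixed proper polyhedral cones, with integer generators and a common interior point, for which no algorithm decides whether CRM converges finitely from a given integer point, or whether its limit is nonzero. In particular, the set of points from which CRM converges finitely is not semialgebraic, and the number of steps has no computable bound. For two fixed convex polygons in $\R^2$ with a common interior point, even convergence and boundedness of the iterates are undecidable. If one generator is allowed to depend on the input, the undecidable behavior occurs simultaneously on an open ball of initial points. The proofs show that CRM simulates every two-counter machine.
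\end{abstract}

\section{Introduction}

The Circumcentered-Reflection Method (CRM) looks for a common point of two convex sets by reflecting the current point through both sets in turn and moving to the circumcenter of the three points obtained. Behling, Bello-Cruz, and Santos \cite{BCS2018} introduced it to accelerate the Douglas--Rachford method on subspaces. For general convex sets it converges after a product-space reformulation \cite{BCS2021} or a centralization \cite{BCIS2024}, while the original iteration may diverge \cite[Figure 10]{ACT2020}.

Finite convergence is less well understood. Ouyang \cite{Ouyang} established it for pairs of hyperplanes and half-spaces. Under Slater's condition, it can be enforced by perturbing the constraints \cite{BCILS2024,GBH2026}. For the original method, Liao \cite[Theorem 6]{Liao} proved that three steps suffice for any two closed convex cones in $\R^2$. For two proper polyhedral cones in $\R^3$, the same paper finds a zone of initial points from which CRM converges finitely, and an example in which it fails to do so outside that zone \cite[Theorem 18 and Example 19]{Liao}. This leaves the problem of determining exactly when CRM converges finitely on polyhedral cones.

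In this paper, we show that this problem has no algorithmic solution, even for one fixed pair of proper polyhedral cones in $\R^3$ satisfying Slater's condition (see Theorem \ref{thm:cones}). By Liao's theorem, three is the smallest dimension in which this can happen for cones. It follows that the full finite convergence zone cannot be described by finitely many polynomial inequalities, and that no computable bound replaces the three steps of the planar case (see Corollary \ref{cor:zone}). For two convex polygons in $\R^2$, we prove that convergence itself is undecidable (see Theorem \ref{thm:polygons}). Both phenomena can occur on open sets of initial points (see Theorem \ref{thm:open}). To our knowledge, these are the first undecidability results for circumcenter methods. They concern the original iteration, and not its product-space or centralized variants.

We reduce from the halting problem for Minsky's two-counter machines \cite{Minsky}. Storing counters as exponents of primes, and updating them by multiplications selected by a residue, goes back to Minsky and Conway \cite{Conway}. Universal computation is known for piecewise affine maps of the plane \cite{Moore,KCG}, for maps of the line with infinitely many pieces \cite{AMPS,KPS}, and for planar billiards \cite{MR}. The difficulty with CRM is that its pieces cannot be prescribed. Each comes from a pair of faces, the faces must be in convex position, and every piece involving an edge collapses the plane to a line. We therefore store the whole configuration in one number $n$. A long run of steps between vertices reveals the fractional part of $n$, while the direction of the iterate retains a polynomial in $n$ exactly. The fractional part selects one of many nearly collinear edges, and that edge performs the required multiplication.

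Section \ref{Pl} contains the preliminaries. In Section \ref{Fr}, we construct the part of the two sets that is independent of the machine. In Section \ref{Si}, we add the edges that carry the program. The main theorems are proved in Section \ref{Un}, which ends with an example relating them to a planar statement in \cite{Liao}.

\section{Preliminaries}\label{Pl}

\subsection{Notations and auxiliary results}

We write $\N=\{0,1,2,\dots\}$, and $\{n\}$ for the fractional part of a real number $n$. For a nonempty closed convex set $S$, the \textit{projection} onto $S$ is $P_S$ and the \textit{reflection} is $R_S\coloneqq 2P_S-\Id$. Clearly,
\begin{equation}\label{subset}
S'\subseteq S \ \mbox{ and }\ P_S(x)\in S' \quad\Longrightarrow\quad P_{S'}(x)=P_S(x).
\end{equation}
A cone is \textit{proper} if it is closed, convex and pointed, and has an interior point.

A \textit{two-counter machine} has finitely many states, one of which is the \textit{halting state} $h$. A \textit{configuration} $(s,i,j)$ consists of a state and two counters $i,j\in\N$. Each state $s\neq h$ is of one of two kinds.
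\begin{itemize}
\item An \textit{update state} has one transition. It adds a fixed vector $(\Delta i,\Delta j)\in\{-1,0,1\}^2$ to the counters and leads to a fixed state.
\item A \textit{test state} inspects one counter and has two transitions, which leave the counters unchanged. They lead to a state $s^0$ if that counter is zero and to a state $s^1$ otherwise.
\end{itemize}
Decrements are guarded by tests, so the counters stay nonnegative. By inserting trivial updates, we assume that the states $s^0,s^1$, taken over all tests $s$, are distinct update states.

\begin{theorem}[Minsky {\cite[Chapter 14]{Minsky}}]\label{minsky}
There is a two-counter machine with an initial state $s_0$ such that the set $\Halt$ of all $N\in\N$ for which the run from $(s_0,N,0)$ reaches $h$ is not computable.
\end{theorem}

\subsection{Circumcentered-reflection method (CRM)}

The \textit{circumcenter} $C(x,y,z)$ is the point of $\aff\{x,y,z\}$ equidistant from $x,y,z$. If there are only two distinct points, it is their midpoint.

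\begin{definition}
For closed convex sets $A,B$, CRM iterates the operator
\[C_T(x)\coloneqq C\bigl(x,R_A(x),R_B(R_A(x))\bigr).\]
It \textit{converges finitely} from $x$ if $C_T^k(x)\in A\cap B$ for some $k\in\N$.
\end{definition}

For cones the three points have equal norms \cite[Corollary 5]{Liao}, so $C_T$ is defined everywhere. For rational polyhedra, $C_T$ sends rational points to rational points and can be evaluated exactly.

\subsection{From $\R^3$ to the plane}

As in the Sphere-Centered Reflection Method of \cite{Liao}, we follow rays instead of vectors. To keep coordinates rational, we intersect the rays with a plane. Equip $\R^3$ with the inner product
\[\langle x,y\rangle\coloneqq x_1y_1+x_2y_2+40x_3y_3 .\]
The map
\begin{equation}\label{similarity}
(x_1,x_2,x_3)\mapsto(3x_1+x_2,\;x_1-3x_2,\;20x_3)
\end{equation}
is a similarity onto the standard Euclidean space $\R^3$, and CRM commutes with similarities. We treat two settings together.
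\begin{itemize}
\item In the \textit{planar model}, points $x=(X,Y)$, lines and polygons have their usual meaning in the Euclidean plane.
\item In the \textit{conic model}, the point $x=(X,Y)$ stands for the ray through $\hat x\coloneqq(X,Y,1)$. A line stands for the plane it spans, and a polygon for the cone it generates. Projections, reflections, perpendicularity and $C_T$ are taken in $\R^3$.
\end{itemize}
Let $O\coloneqq(0,0)$. The words left, right, above and below refer to the $(X,Y)$-plane. The \textit{foot} of a point on a line is its projection onto that line. In the conic model, the line $\alpha X+\beta Y=\gamma$ has normal vector $(\alpha,\beta,-\gamma/40)$. Hence feet, mirror images and perpendiculars with respect to a line through $O$ are the same in both models. In both models, $P_A(x)=O$ implies $R_A(x)=(-X,-Y)$.

Let $S$ be a convex polygon. Then $x\notin S$ projects to $a\in S$ exactly when $a$ is the foot of $x$ on a line $\ell$ that separates $x$ from $S$. We call the projection \textit{stable} if either $\ell\cap S=\{a\}$, or $a$ is in the relative interior of an edge. All points near $x$ then project to the same vertex, or into the same edge, respectively.

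\begin{lemma}\label{step}
Let $x\notin A$ and $y\coloneqq R_A(x)\notin B$. Let $\ell_A$ be the perpendicular to $[x,P_A(x)]$ at $P_A(x)$, and let $\ell_B$ be the perpendicular to $[y,P_B(y)]$ at $P_B(y)$. Suppose $\ell_A\cap\ell_B=\{c\}$, and in the conic model suppose $\langle\hat x,\hat c\rangle>0$. Then $C_T(x)=c$. In the conic model, the vector $C_T(\hat x)$ is the projection of $\hat x$ onto $\R\hat c$.
\end{lemma}

\begin{proof}
The set $\ell_A$ is the bisector of $x$ and $y$, and $\ell_B$ is the bisector of $y$ and $R_B(y)$. This settles the planar case. In the conic case, the equidistant vectors form the line $\R\hat c$. It is orthogonal to the affine hull of the three vectors, so it meets this hull at the projection of $\hat x$.
\end{proof}

This description of a step is standard; compare \cite[Lemma 2.3]{BCIS2024}. The condition $\langle\hat x,\hat c\rangle>0$ holds if $x$ and $c$ are in the first quadrant, or are orthogonal as vectors of $\R^2$. This covers all but one of our uses of the lemma.

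\section{CRM on frames}\label{Fr}

In this section, we construct two pentagons on which CRM computes fractional parts. We first isolate what the two models have in common. Let $H\coloneqq\{X=3Y\}$.

\begin{definition}\label{frame}
A \textit{frame} is a pair
\[A=\conv\{O,a_1,a_2,a_3,a_4\},\qquad B_0=\conv\{b_1,b_2,b_3,b_4,b_5\},\]
where the $a_i$ and $b_i$ are rational points of the open first quadrant, with the following properties.
\begin{enumerate}[(a)]
\item The point $a_1$ lies on $H$, and $a_2,a_3,a_4$ lie strictly above $H$.
\item The points $b_1,b_2$ lie on a line $G_0=\{X=\gamma_0Y\}$, with $b_1$ higher than $b_2$. The other $b_i$ lie strictly to its right.
\item The points $b_3,b_4$ span a nonvertical line $F$. The other $b_i$ lie strictly above $F$, and $a_2$ lies strictly below $F$.
\item We have $b_3=d\,(\frac45,\frac35)\in\inte A$ for some $d>0$, and $P_{B_0}(O)=b_3$ stably.
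\item Let $z_2^*$ be the point where $H$ meets the line $4X+3Y=5d$. Then $P_A(z_2^*)=a_2$ stably, and $R_A(z_2^*)$ projects stably into the edge $[b_3,b_4]$, at a point of its relative interior. The line $\ell_A$ of this step has positive slope, has $A$ above it, and crosses $F$ at a point $z_3^*$ of the open first quadrant.
\end{enumerate}
A frame comes with a projective parametrization $z_3(t)$ of $F$, defined over $\Q$, such that $z_3(0)=z_3^*$ and $z_3(t)$ moves left as $t$ increases through $0$. We denote the line through $a_2$ and $z_3(t)$ by $\ell_t$.
\end{definition}

Throughout this section, $C_T$ refers to the pair $(A,B_0)$.

\begin{lemma}\label{return}
Let $z_1=(X,Y)$ be sufficiently close to $O$, with $0<3Y<X$. Then $C_T^2(z_1)=z_3(t)$ for a small $t>0$, and $(d-X)/Y$ is a fixed increasing affine function of $1/t$ with rational coefficients. In both steps, the projection onto $B_0$ lies in $[b_3,b_4]$.
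\end{lemma}

\begin{proof}
The point $z_1$ projects into the edge $[O,a_1]$, and its mirror image in $H$ projects to $b_3$ by (d). Let $\alpha\coloneqq Y/(d-X)$, so that $z_1$ lies on the line of slope $-\alpha$ through $(d,0)$. The mirror image of $(d,0)$ in $H$ is $b_3$. By Lemma \ref{step}, we obtain $z_2\coloneqq C_T(z_1)$ by reflecting this line in $H$, taking the perpendicular at $b_3$, and intersecting with $H$. The point $z_2$ is close to $z_2^*$. By (e), we obtain $C_T(z_2)$ by joining $z_2$ to $a_2$, taking the perpendicular at $a_2$, and intersecting with $F$.

All these operations are projective isomorphisms over $\Q$, and $\alpha=0$ gives $t=0$. Hence $1/\alpha$ is an affine function of $1/t$.

As $\alpha$ increases, the first line turns clockwise. Its mirror image and the perpendicular at $b_3$ therefore turn counterclockwise. Since $b_3$ is above $H$, the point $z_2$ moves right. Since $a_2$ is above $H$, both lines through $a_2$ turn counterclockwise. Since $a_2$ is below $F$, the point $C_T(z_2)$ moves left. Thus $t$ increases with $\alpha$.
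\end{proof}

\begin{proposition}\label{loop}
In each model there are a frame, an increasing affine function $n$ of $1/t$ with rational coefficients, a polynomial $\Pi\in\Q[n]$, an open interval $J\subseteq(0,1)$, and a continuous strictly increasing function $\rho\colon J\to(0,\infty)$ with the following properties.
\begin{enumerate}[(i)]
\item The polynomial $\Pi$ has degree one or two and positive leading coefficient. There is $\nu\in\R$ with $\Pi(\nu)=\gamma_0$ and $\Pi'(\nu)>0$.
\item For small $t>0$, the point $x(n)\coloneqq C_T(z_3(t))$ is a rational function of $n$ over $\Q$. As $t\to0$, the line $\ell_A$ of this step tends to a line that misses $a_2$.
\item If $n$ is large and $\{n\}\in J$, then $x\coloneqq C_T^{2\lfloor n\rfloor}(x(n))$ satisfies
\[P_A(x)=O,\qquad \ell_A=\{X=\Pi(n)Y\},\qquad R_A(x)=\bigl(0,\rho(\{n\})\bigr)+\mathcal O(1/n).\]
\item For $\varphi\in J$, the foot of $(0,\rho(\varphi))$ on $G_0$ lies strictly between $b_1$ and $b_2$.
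\end{enumerate}
In the steps leading from $z_3(t)$ to $x$, no iterate lies in $A$, and every projection onto $B_0$ is $b_1$ or $b_5$.
\end{proposition}

The next two subsections prove this proposition. Both use the perpendicular rays
\[Q_1\coloneqq\{r(\theta,-1)\mid r>0\},\qquad Q_2\coloneqq\{-r(1,\theta)\mid r>0\}.\]
For small $\theta\geq0$, every point of either ray projects to the vertex $O$ of $A$, and its line $\ell_A$ is the line spanned by the other ray. So $\theta$ is conserved exactly while CRM alternates between the two rays. We will have $\theta=1/\Pi(n)$.

\subsection{A frame of polygons in $\R^2$}

\begin{proof}[Proof of Proposition \ref{loop} in the planar model]
Let
\begin{gather*}
a_1=(3,1),\quad a_2=(14.8,\,5.4),\quad a_3=(16,8),\quad a_4=(16,20),\\
b_1=(40,40),\quad b_2=(20,20),\quad b_3=(12,9),\quad b_4=(19,10),\quad b_5=(11.5,\,11).
\end{gather*}
Properties (a)--(d) hold with $\gamma_0=1$, $F=\{7Y-X=51\}$ and $d=15$. We have $z_2^*=(15,5)$. Its foot on the line $X-2Y=4$ is $a_2$, and this line meets $A$ only at $a_2$. The reflection $(14.6,\,5.8)$ lies below $F$ and has foot $(14.1,\,9.3)$ on $F$. So (e) holds with $z_3^*=(26,11)$. Put $z_3(t)\coloneqq(26-7t,\,11-t)$.

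For small $t>0$, the point $z_3(t)$ projects into $[a_3,a_4]$. Its reflection $(6+7t,\,11-t)$ projects to $b_5$, the unique leftmost point of $B_0$. Lemma \ref{step} gives
\[C_T(z_3(t))=\Bigl(16,\ \frac{85}{2}-\frac{99}{4t}\Bigr)=(16,\,-160n-16),\]
where the last equality defines $n$. This point lies on $Q_1$ with $1/\theta=\Pi(n)\coloneqq10n+1$. Thus (i) and (ii) hold, with $\nu=0$.

Let $\sigma(X,Y)\coloneqq-X-Y$. The edges of $B_0$ at $b_1$ lead to $b_2$ and $b_4$. Hence $(X,Y)$ projects to $b_1$ whenever $X+Y>80$ and $7X+10Y>680$. This applies to $R_A(x)=-x$ if $x\in Q_1$ and $\sigma(x)>80$, and also if $x\in Q_2$ and $\sigma(x)>120$. In these cases $c=C_T(x)$ is determined by $c\cdot x=0$ and $(c-b_1)\cdot(x+b_1)=0$. It follows that $\sigma(c)=\sigma(x)-80$, and that $c$ lies on the other ray.

We have $\sigma(x(n))=160n$. If $\{n\}\in J\coloneqq(\frac14,\frac12)$, then after $2\lfloor n\rfloor$ such steps we reach the point of $Q_1$ with $\sigma=160\{n\}$. This proves (iii) with $\rho(\varphi)\coloneqq160\varphi$. The foot in (iv) is $(80\varphi,80\varphi)$.
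\end{proof}

\subsection{A frame of proper polyhedral cones in $\R^3$}

In the planar model, the iterates count while they return from far away. In the conic model, they count while they escape from a neutral two-cycle through $(0,-10)$. For the count to be accurate, the curve $x(n)$ must be tangent to the $Y$-axis at that point. This dictates our choice of $F$.

\begin{proof}[Proof of Proposition \ref{loop} in the conic model]
The proof has three parts.

\medskip\noindent\textit{The frame.}
Let $\eta>0$ be a small rational number, and put
\begin{gather*}
q\coloneqq(2,1,1),\quad c\coloneqq(0,-10,1),\quad v\coloneqq(22,-4,-1),\quad u\coloneqq v-(\eta,0,0),\\
\delta\coloneqq\frac{2\eta}{\langle u,u+v\rangle},\qquad p\coloneqq q+\delta(u+v),\qquad z\coloneqq p+\delta u .
\end{gather*}
Then $\langle q,q\rangle=45$, $\langle c,q\rangle=30$, $\langle u,q\rangle=-2\eta$, and
\[\langle c,u\rangle=\langle c,v\rangle=\langle q,v\rangle=\langle p,u\rangle=0 .\]
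Define the linear maps
\[R\coloneqq R_{\R p},\qquad U\coloneqq\Id-P_{\R p},\qquad V\coloneqq(\Id-P_{\R q})R,\qquad \Gamma(x)\coloneqq\langle c,Vx-Ux\rangle .\]
We have $Uz=\delta u$, $Rz=q+\delta v$ and $Vz=\delta v$, so $\Gamma(z)=0$. As $\eta\to0$,
\[\Gamma(\hat x)\to-2\bigl\langle c-\tfrac23q,\hat x\bigr\rangle=\tfrac83(X+8Y-10).\]
Let $q'\coloneqq Rq$. Then $Up=0$, $Vq'=0$ and $Uq'=-Uq$. Using $p-q=\delta(u+v)$, we obtain
\begin{equation}\label{gamma}
\Gamma(p)=-\delta\langle c,P_{\R q}u\rangle=\tfrac43\delta\eta,\qquad
\Gamma(q')=\delta\langle c,P_{\R p}v\rangle=\tfrac43\delta\eta\,(1+o(1)).
\end{equation}
The last equality uses $\langle p,v\rangle=\langle p,v-u\rangle=(2+o(1))\eta$. Since $q=2P_{\R p}q-q'$ and $P_{\R p}q$ is $1+o(1)$ times $p$, it follows that $\Gamma(q)>0$.

Let $F$ be the line $\{\Gamma=0\}$, and let $a_3$ and $z_3^*$ be the points that represent $p$ and $z$. Put
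\begin{gather*}
a_1=(1,\tfrac13),\quad a_4=(1,3),\quad b_1=(1,2),\quad b_2=(\tfrac9{10},\tfrac95),\quad b_5=(2,1),\\
\{b_3\}=F\cap\{3X=4Y\},\qquad \{b_4\}=F\cap\{X=\tfrac{19}{10}\}.
\end{gather*}
Thus $\gamma_0=\frac12$, and $b_3$ determines $d$ and $z_2^*$. Let $\ell_0$ be the line of slope one through $z_3^*$, and let $a_2$ be the foot of $z_2^*$ on $\ell_0$. All these points are rational. As $\eta\to0$, the line $\ell_0$ tends to $X-Y=1$, and
\begin{gather*}
a_3,z_3^*\to(2,1),\qquad b_3\to(\tfrac{10}7,\tfrac{15}{14}),\qquad b_4\to(\tfrac{19}{10},\tfrac{81}{80}),\qquad 5d\to\tfrac{125}{14}<9,\\
z_2^*\to(\tfrac{25}{14},\tfrac{25}{42}),\qquad a_2\to\tfrac1{3410}(5755,2345)\approx(1.69,\,0.69).
\end{gather*}
The mirror image of $z_2^*$ in $\ell_0$ tends to $\frac1{3418}(5435,2665)\approx(1.59,\,0.78)$. This point lies below $F$, and its foot on $F$ has abscissa between $1.6$ and $1.7$.

With these values, every inequality in Definition \ref{frame} is strict in the limit, with two exceptions. First, $b_5$ must be above $F$, which is the inequality $\Gamma(q)>0$. Second, $a_3$ must be above $\ell_0$. Let $\lambda$ be the linear form $x_1-x_2-(1+o(1))x_3$ that vanishes on $\ell_0$. It is negative above $\ell_0$, and $\lambda(u),\lambda(v)\to27$. Since $p=z-\delta u$, $q'=z-\delta Rv$ and $Rv\to-v$, we get
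\begin{equation}\label{lambda}
\lambda(p)<0<\lambda(q').
\end{equation}
So (a)--(e) hold for small $\eta$.

In the limit, all generators other than $a_3$ and $b_5$ satisfy $11X-2Y<20$. Therefore $u^\perp$ meets $A$ only at $a_3$, and $v^\perp$ meets $B_0$ only at $b_5$. Hence $z_3^*$ projects stably to $a_3$, and its reflection projects stably to $b_5$. Also $\langle z,c\rangle=30>0$. We now fix a sufficiently small $\eta$.

\medskip\noindent\textit{The curve $x(n)$.}
Let $k\coloneqq\Gamma(p)/\Gamma(q')>0$ and $w\coloneqq p-kq'$. Then $\Gamma(w)=0$, and $\lambda(w)<0$ by \eqref{lambda}. So the points $z_3(t)$ that represent $z+tw$ parametrize $F$ with the required orientation. For small $t$, Lemma \ref{step} shows that $C_T(z_3(t))$ is orthogonal to $U(z+tw)$ and $V(z+tw)$. Since $u\times v=\eta(0,-1,4)$, it is represented by
\[c(t)\coloneqq\frac{10}{\delta^2\eta}\,\mathrm{diag}\bigl(1,1,\tfrac1{40}\bigr)\bigl[(\delta u+tUw)\times(\delta v+tVw)\bigr]=c+tc'+t^2c'',\]
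where $\times$ is the ordinary cross product.

The linear terms of the two orthogonality relations give
\[\delta\langle c',u\rangle=-\langle c,Uw\rangle,\qquad \delta\langle c',v\rangle=-\langle c,Vw\rangle .\]
Both right-hand sides equal $-\Gamma(p)<0$, because $\Gamma(w)=0$ and $Vw=Vp$. Subtracting gives $c_1'=0$, and then $c_2'+10c_3'>0$. Next, $Uw\times Vw=k\,(q-P_{\R p}q)\times(p-P_{\R q}p)$ is a positive multiple of $q\times p$, whose first coordinate is $6\delta$. Hence $c_1(t)=c_1''t^2$ with $c_1''>0$. It follows that $C_T(z_3(t))=r(\theta,-1)$ with
\begin{equation}\label{entry}
r=10-(c_2'+10c_3')\,t+\mathcal O(t^2),\qquad \frac1\theta=-\frac{c_2(t)}{c_1(t)}=\frac{10-c_2't-c_2''t^2}{c_1''t^2}.
\end{equation}

Put
\[r_\theta\coloneqq10+\tfrac{25}2\theta,\qquad \Phi(r)\coloneqq\frac{30}{r_\theta-r}.\]
Along \eqref{entry}, $\Phi$ is a rational function of $t$ over $\Q$ with a simple pole of positive residue at $t=0$. We define $n$ as the affine function of $1/t$ for which
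\begin{equation}\label{defn}
\Phi=2n+2+\mathcal O(t).
\end{equation}
By \eqref{entry}, $\Pi(n)\coloneqq1/\theta$ is a quadratic polynomial with positive leading coefficient.

The expression $\langle q,U(z+tw)\rangle=-2\delta\eta+tk\|Uq\|^2$ vanishes at some $t\neq0$. For this $t$, the nonzero vector $c(t)$ is parallel to $q$, since $q$ is orthogonal to the range of $V$. So $\Pi$ takes the value $-\frac12<\gamma_0$, and we may take for $\nu$ the larger root of $\Pi=\gamma_0$. This proves (i) and (ii).

\medskip\noindent\textit{The count.}
Suppose $x\in Q_1\cup Q_2$ and $-x$ projects to $b\in\{b_1,b_5\}$. Since $\|\hat b\|^2=45$, the next point $x'$ is determined by
\[x\cdot x'=0,\qquad(40-x\cdot b)(40+x'\cdot b)=1800 .\]
For $x\in Q_1$ and $b=b_1$, this sends the parameter $r$ on $Q_1$ to the parameter
\[f_\theta(r)\coloneqq\frac{40\,((2-\theta)r-5)}{(1+2\theta)\,(40+(2-\theta)r)}\]
on $Q_2$. For $x\in Q_2$ and $b=b_5$, it sends $r$ to $f_{-\theta}(r)$ on $Q_1$.

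These are the true projections when $r\in[3,11]$ and $\theta$ is small. By compactness, it suffices to show that they are stable projections at $\theta=0$, where $r'\coloneqq f_0(r)>0$. In the first case, $\ell_B$ joins $(-r',0)$ to $b_1$, so its slope is in $(0,2)$. The point $(0,r)$ is above it. The other $b_i$ are strictly below it, since they satisfy $Y<2$ and $Y\leq2X$. In the second case, $\ell_B$ joins $(0,-r')$ to $b_5$ and has positive slope. The point $(r,0)$ is below it. The other $b_i$ are strictly above it, since they satisfy $X<2$ and $Y>1$.

Multiplying the matrices of the two M\"obius maps and dividing by $120$, we find that $f_{-\theta}\circ f_\theta$ has the matrix
\[\begin{pmatrix}50-5\theta&-200-200\theta\\2-3\theta&10+5\theta\end{pmatrix}+\mathcal O(\theta^2)
=30\,\Id+(2-3\theta)\begin{pmatrix}r_\theta&-r_\theta^2\\1&-r_\theta\end{pmatrix}+\mathcal O(\theta^2).\]
Without the error term, the matrix on the right lowers $\Phi$ by exactly $2-3\theta$; thus $\Phi$ is the classical Fatou coordinate of this parabolic map. We have $\theta=\mathcal O(n^{-2})$ and $\Phi'=\Phi^2/30$. If $n$ is large and $5.5\leq\Phi(r)\leq3n$, then both $r$ and $f_\theta(r)$ lie in $[3,11]$, and, uniformly in $r$,
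\[\Phi\bigl(f_{-\theta}(f_\theta(r))\bigr)=\Phi(r)-2+\mathcal O(\theta+n^2\theta^2)=\Phi(r)-2+\mathcal O(n^{-2}).\]

Let $\{n\}\in J\coloneqq(0.94,1)$. Starting from \eqref{defn}, we can apply this estimate $\lfloor n\rfloor$ times, since $\Phi\geq5.88-\mathcal O(1/n)$ before each application. We arrive on $Q_1$ with $\Phi=2+2\{n\}+\mathcal O(1/n)$. This proves (iii) with $\rho(\varphi)\coloneqq10-15/(1+\varphi)$. The foot in (iv) has ordinate $\frac45\rho(\varphi)\in(\frac95,2)$.
\end{proof}

\section{Simulation of two-counter machines by CRM}\label{Si}

Fix either model, the data of Proposition \ref{loop}, and a two-counter machine. By Lemma \ref{return}, there is an affine function $\Psi\in\Q[n]$ with slope $\Psi'>0$ such that
\begin{equation}\label{psi}
C_T^3(X,Y)=x(n'),\qquad\mbox{where}\quad\Psi(n')=\frac{d-X}{Y},
\end{equation}
for all $(X,Y)$ near $O$ with $0<3Y<X$.

We will cut $B_0$ along lines $X=\gamma Y+\epsilon$ close to $G_0$, with $\epsilon>0$. Suppose that the step following Proposition \ref{loop}(iii) has such a line as $\ell_B$. It then leads to the point
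\begin{equation}\label{exit}
z_1=\frac{\epsilon}{\Pi(n)-\gamma}\,(\Pi(n),1),
\end{equation}
and by \eqref{psi}, three more steps lead to $x(n')$ with
\begin{equation}\label{round}
\Psi(n')=\frac d\epsilon\,(\Pi(n)-\gamma)-\Pi(n).
\end{equation}
We choose one line for each transition, so that \eqref{round} carries out that transition.

\subsection{From configurations to edges}

For $\varphi\in J$, let $1/\xi(\varphi)$ be the ordinate of the foot of $(0,\rho(\varphi))$ on $G_0$. The function $\xi(\varphi)=(1+\gamma_0^2)/\rho(\varphi)$ is continuous and strictly decreasing. Put
\[\xi_*\coloneqq\frac{\gamma_0+\Psi(\nu)}{d}.\]
After shrinking $J$, we may assume that $\xi_*\notin\xi(J)$.

Order the states so that $h$ comes first, then the test states, and then the update states, with $s^1$ immediately before $s^0$ for every test $s$. Choose a large prime $p_0$ and integers $k_s$, not divisible by $p_0$ and strictly decreasing along this order, such that
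\[\nu+\Bigl[\frac{k_s}{p_0},\frac{k_s+1}{p_0}\Bigr]\subseteq J .\]
Choose primes with $3p_0<p_1<p_2<2p_1$, and let $D\coloneqq p_0p_1p_2$. Put $\beta_s\coloneqq2$ if $s$ tests the second counter, and $\beta_s\coloneqq1$ otherwise.

\begin{definition}
A positive integer $m$ is a \textit{code} of the configuration $(s,i,j)$ if
\[m\equiv k_s\pmod{p_0},\qquad m\equiv p_1^i\pmod{p_1^{i+1}},\qquad m\equiv\beta_sp_2^j\pmod{p_2^{j+1}} .\]
\end{definition}

Let $e$ be a transition from $s$ to $s'$ with increment $(\Delta i,\Delta j)$. We call a number $\Lambda=p_1^{\Delta i}p_2^{\Delta j}l$, with $l$ a positive integer, \textit{admissible} for $e$ if
\[\Lambda k_s\equiv k_{s'}\pmod{p_0},\qquad p_2^{\Delta j}l\equiv1\pmod{p_1},\qquad p_1^{\Delta i}l\beta_s\equiv\beta_{s'}\pmod{p_2}.\]
These conditions prescribe $l$ modulo $D$. So the admissible numbers form an infinite arithmetic progression, whose difference is $D$ when $s$ is a test. If $m$ codes a configuration from which the machine takes $e$, and $\Lambda$ is admissible for $e$, then
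\begin{equation}\label{code}
\Lambda m(1+\omega m)\ \mbox{ codes the next configuration, for every }\omega\in D\N .
\end{equation}

Let $K\in\frac1{p_0}+\frac1{p_1}+\frac1{p_2}+\N$. If $m$ codes $(s,i,j)$, then
\begin{equation}\label{phase}
\{\nu+Km\}=\varphi(s,i,j)\coloneqq\nu+\frac{k_s}{p_0}+\frac{\mathbf 1_{i=0}}{p_1}+\frac{\beta_s\mathbf 1_{j=0}}{p_2}\in J .
\end{equation}
This takes finitely many values, independent of $K$. Since $3/p_1<1/p_0$, the values decrease along the order of the states. Since $1/p_2<1/p_1<2/p_2$, the values at a test state are larger when the tested counter is zero than when it is not.

Let $\mathcal E$ consist of all transitions and one more symbol $0$, which is the one used by configurations in state $h$. By the preceding paragraph, we can choose disjoint compact intervals $I_e\subseteq\xi(J)$, $e\in\mathcal E$, such that
\[\xi(\varphi(s,i,j))\in\inte I_e\quad\mbox{whenever }(s,i,j)\mbox{ uses }e .\]
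From left to right, these intervals follow the order of the states. At a test $s$, the interval of the transition to $s^0$ precedes that of the transition to $s^1$.

A configuration with state $s$ and code $m$ will be represented by $n=\nu_s+Km$, where $\nu_s$ is close to $\nu$. Given such numbers $\nu_s$ and admissible numbers $\Lambda_e$, define for each transition $e$ from $s$ to $s'$
\begin{equation}\label{edge}
\frac1{\epsilon_e}\coloneqq\frac1d+\frac{\Psi'\Lambda_e}{d\,\Pi'(\nu_s)},\qquad
\xi_e\coloneqq\frac{\Pi(\nu_s)+\Psi(\nu_{s'})}{d},\qquad
\gamma_e\coloneqq\Pi(\nu_s)-\epsilon_e\xi_e .
\end{equation}
For the line $G_e\coloneqq\{X=\gamma_eY+\epsilon_e\}$, equation \eqref{round} becomes
\[n'=\nu_{s'}+\Lambda_e\frac{\Pi(n)-\Pi(\nu_s)}{\Pi'(\nu_s)} .\]
Since $\deg\Pi\leq2$, it sends $n=\nu_s+Km$ to
\begin{equation}\label{update}
n'=\nu_{s'}+K\Lambda_em(1+\omega_sm),\qquad\mbox{where}\quad\omega_s\coloneqq\frac{K\,\Pi''}{2\,\Pi'(\nu_s)} .
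\end{equation}

\subsection{Placing the edges in convex position}

It remains to make each $G_e$ an edge of one convex polygon, in the place prescribed by $I_e$. Put
\[g_e(\xi)\coloneqq\gamma_e+\epsilon_e\xi=\Pi(\nu_s)+\epsilon_e(\xi-\xi_e),\qquad g_0(\xi)\coloneqq\gamma_0 .\]
For $Y>0$, the half-plane to the right of $G_e$ is $\{X/Y\geq g_e(1/Y)\}$.

\begin{lemma}\label{convex}
There are $K\in\frac1{p_0}+\frac1{p_1}+\frac1{p_2}+\N$, admissible numbers $\Lambda_e\geq2$, and rational numbers $\nu_s$ such that $\epsilon_e>0$, $\omega_s\in D\N$, and
\begin{equation}\label{envelope}
g_e>g_{e'}\ \mbox{ on }I_e\qquad\mbox{for all distinct }e,e'\in\mathcal E .
\end{equation}
They can be chosen so that $1/K$ and all $|\nu_s-\nu|$, $|\gamma_e-\gamma_0|$ and $\epsilon_e$ are arbitrarily small.
\end{lemma}

\begin{proof}
We use a small parameter $\tau>0$. Different states will be separated at order $\tau$, and the two outcomes of a test at order $\tau^2$.

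For $s\neq h$, choose $\zeta_s$ strictly between the intervals of $s$ and those of the preceding state. Let $\kappa_s\coloneqq1$ for update states and $\kappa_s\coloneqq\kappa$ for test states, where $\kappa>0$ is chosen below. Put
\[L_h\coloneqq0,\qquad L_s(\xi)\coloneqq\sum_{h<r\leq s}\kappa_r(\xi-\zeta_r),\qquad E_s\coloneqq\sum_{h<r\leq s}\kappa_r .\]
On the intervals of $s$, the term $\xi-\zeta_r$ is positive for $r\leq s$ and negative for $r>s$. Hence $L_s>L_r$ there for every $r\neq s$.

Let $s$ be a test, with transitions $e^0$ to $s^0$ and $e^1$ to $s^1$. By our ordering,
\[\Delta_s\coloneqq L_{s^1}(\xi_*)-L_{s^0}(\xi_*)=\zeta_{s^0}-\xi_* .\]
This number is independent of $\kappa$ and has the same sign as $\xi-\xi_*$ on $\xi(J)$. So the numbers $y>0$ for which $\xi_*+\Delta_s/y$ lies strictly between $I_{e^0}$ and $I_{e^1}$ form a nonempty open interval, independent of $\kappa$. As the tests precede the updates, $E_s\to0$ when $\kappa\to0$. We can therefore fix $\kappa$ so that, for every test $s$, this interval contains $E_sN_s$ for a positive integer $N_s$ in any prescribed class modulo $D$. We choose $N_s$ in the class of the differences $\Lambda_{e^0}-\Lambda_{e^1}$ of admissible numbers.

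Let $M\coloneqq d\,\Pi'(\nu)/\Psi'>0$. Define $\nu_s$ near $\nu$ by
\[\Pi(\nu_s)=\gamma_0+\tau L_s(\xi_*).\]
For each transition $e$ leaving $s$, choose an admissible $\Lambda_e=M/(\tau E_s)+\mathcal O(1)$, in such a way that $\Lambda_{e^0}-\Lambda_{e^1}=N_s$ at each test. As $\tau\to0$, formula \eqref{edge} gives
\[\epsilon_e=\tau E_s+\mathcal O(\tau^2),\qquad\xi_e=\xi_*+\mathcal O(\tau),\qquad g_e=\gamma_0+\tau L_s+\mathcal O(\tau^2),\]
uniformly on bounded sets. For small $\tau$, this proves \eqref{envelope} when $e$ and $e'$ belong to different states.

For the two transitions of a test $s$, formula \eqref{edge} gives
\[\epsilon_{e^1}-\epsilon_{e^0}=\frac{\tau^2E_s^2N_s}{M}+\mathcal O(\tau^3),\qquad
\xi_{e^1}-\xi_{e^0}=\frac{\tau\Delta_s}{M}+\mathcal O(\tau^2).\]
Therefore
\begin{align*}
g_{e^1}(\xi)-g_{e^0}(\xi)&=(\epsilon_{e^1}-\epsilon_{e^0})(\xi-\xi_{e^0})-\epsilon_{e^1}(\xi_{e^1}-\xi_{e^0})\\
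&=\frac{\tau^2E_s}{M}\bigl(E_sN_s(\xi-\xi_*)-\Delta_s\bigr)+\mathcal O(\tau^3).
\end{align*}
The leading term increases with $\xi$ and vanishes strictly between $I_{e^0}$ and $I_{e^1}$. This completes the proof of \eqref{envelope} for small $\tau$.

Finally, fix $\tau$ and the $\Lambda_e$. The inequalities \eqref{envelope} survive small changes of the $\nu_s$. If $\deg\Pi=1$, then $\omega_s=0$, and we replace each $\nu_s$ by a nearby rational number. If $\deg\Pi=2$, take $K$ large, let $\omega_s$ be a multiple of $D$ nearest to $K\Pi''/(2\Pi'(\nu_s))$, and redefine $\nu_s$ by $\Pi'(\nu_s)=K\Pi''/(2\omega_s)$. The new $\nu_s$ is rational and differs from the old one by $\mathcal O(1/K)$.
\end{proof}

With the data of Lemma \ref{convex}, define the rational polygon
\[B\coloneqq B_0\cap\bigcap_{e\neq0}\{X\geq\gamma_eY+\epsilon_e\}.\]
From now on, $C_T$ refers to the pair $(A,B)$.

\begin{proposition}\label{simulation}
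Suppose the small quantities in Lemma \ref{convex} are small enough. Then $\inte(A\cap B)\neq\varnothing$. Moreover, let $m$ code a configuration $(s,i,j)$ of a run, and start CRM at $x(\nu_s+Km)$.
\begin{enumerate}[(i)]
\item If $s=h$, then CRM reaches $b_3\in A\cap B$ in finitely many steps.
\item If $s\neq h$, then CRM reaches $x(\nu_{s'}+Km')$ without visiting $A$, where $s'$ is the next state and $m'\geq2m$ codes the next configuration.
\end{enumerate}
\end{proposition}

\begin{proof}
The points $b_3,b_4,b_5$ are strictly to the right of $G_0$, so they belong to $B$. For $e\neq0$, the function $g_e$ is increasing and is less than $\gamma_0$ on $I_0$. The reciprocal of the ordinate of $b_1$ lies to the left of $I_0$, so $b_1\in B$ as well. By \eqref{subset}, the steps described in Lemma \ref{return} and Proposition \ref{loop} are unchanged when $B_0$ is replaced by $B$. Since $B$ has nonempty interior and $b_3\in B\cap\inte A$, the set $A\cap B$ has an interior point.

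Let $n=\nu_s+Km$ and $\varphi=\varphi(s,i,j)$, and let $e\in\mathcal E$ be the symbol used by $(s,i,j)$. Then $n$ is large, and $\{n\}=\varphi+\nu_s-\nu\in J$ by \eqref{phase}. By Proposition \ref{loop}(iii), CRM reaches a point whose reflection $y$ through $A$ is as close to $(0,\rho(\varphi))$ as we wish. This is uniform over all configurations and codes, because $\varphi$ takes finitely many values and $m\geq1$.

The point $y$ lies strictly to the left of $G_e$. Its foot $(X,Y)$ on $G_e$ is close to the foot of $(0,\rho(\varphi))$ on $G_0$. By Proposition \ref{loop}(iv), it satisfies the inequalities of all edges of $B_0$ other than $[b_1,b_2]$. Also $1/Y\in I_e$, so by \eqref{envelope} it lies to the right of every $G_{e'}$ with $e'\in\mathcal E\setminus\{e\}$. Hence this foot belongs to $B$ and equals $P_B(y)$. Thus
\[\ell_A=\{X=\Pi(n)Y\},\qquad\ell_B=G_e .\]

If $e=0$, these lines meet at $O$, which is the next iterate. Since $O\in A$, we have $C_T(O)=P_B(O)=b_3$. This proves (i).

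If $e\neq0$, the next iterate is the point \eqref{exit}. It is close to $O$ and satisfies $0<3Y<X$. Now (ii) follows from \eqref{psi}, \eqref{update} and \eqref{code}.
\end{proof}

\section{Undecidability of finite convergence of CRM}\label{Un}

We apply the construction to the machine of Theorem \ref{minsky}, whose halting set $\Halt$ is not computable. Let $m_N$ be the least code of $(s_0,N,0)$, and put $n_N\coloneqq\nu_{s_0}+Km_N$. The rational point $x(n_N)$ is computable from $N$. We can now state the main theorem.

\begin{theorem}\label{thm:cones}
There are proper polyhedral cones $A,B$ in the standard Euclidean space $\R^3$, generated by integer vectors and with $\inte(A\cap B)\neq\varnothing$, and a computable sequence $x_N\in\Z^3$, such that the following hold.
\begin{enumerate}[(i)]
\item If $N\in\Halt$, then CRM from $x_N$ reaches a nonzero point of $A\cap B$ in finitely many steps.
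\item If $N\notin\Halt$, then no iterate lies in $A\cap B$, and the iterates converge Q-linearly to $0$.
\end{enumerate}
Hence, for this fixed pair, no algorithm decides whether CRM converges finitely from a given $x\in\Z^3$, or whether it converges to $0$.
\end{theorem}

\begin{proof}
Use the conic model. The cones over the polygons $A$ and $B$ are proper and rational. Apply the similarity \eqref{similarity} to their generators and to $\widehat{x(n_N)}$, and clear denominators. This is harmless because $C_T$ is positively homogeneous. Induction on the run of the machine, using Proposition \ref{simulation}, gives (i) and the first claim of (ii).

In case (ii), the iterates stay in a bounded part of the $(X,Y)$-plane. They alternate between $Q_1$ and $Q_2$ with $2\leq r\leq11$, and then pass successively near $O$, $z_2^*$, $z_3^*$ and $(0,-10)$. So the angle between consecutive rays is bounded below. By Lemma \ref{step}, each step multiplies the norm by the cosine of this angle, which gives Q-linear convergence to $0$.
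\end{proof}

\begin{corollary}\label{cor:zone}
For every $k\geq3$ there are proper polyhedral cones $A,B\subseteq\R^k$, with integer generators and $\inte(A\cap B)\neq\varnothing$, for which the set $Z$ of points from which CRM converges finitely has the following properties.
\begin{enumerate}[(i)]
\item The set $Z\cap\Z^k$ is not computable.
\item No computable function on $\Z^k$ bounds the number of steps needed on $Z\cap\Z^k$.
\item The set $Z$ is not semialgebraic.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $k=3$. Then (i) is Theorem \ref{thm:cones}. A computable bound would let us decide membership in $Z$ by running CRM, which proves (ii). If $Z$ were semialgebraic, the set of large $n$ from which $x(n)$ converges finitely would be a finite union of points and intervals. Since $m_N\geq p_1^N$, we have $n_N\to\infty$, so $\Halt$ would be finite or cofinite. This proves (iii).

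For $k>3$, take the product of each cone with $\R_+^{k-3}$. On $\R^3\times\{0\}$ the iteration is unchanged.
\end{proof}

In the planar model, the same construction separates finite convergence from divergence.

\begin{theorem}\label{thm:polygons}
There are convex polygons $A,B\subseteq\R^2$, with integer vertices and $\inte(A\cap B)\neq\varnothing$, and a computable sequence $x_N\in\Z^2$, such that all CRM iterates from $x_N$ are defined and the following hold.
\begin{enumerate}[(i)]
\item If $N\in\Halt$, then CRM converges finitely from $x_N$.
\item If $N\notin\Halt$, then the iterates are unbounded.
\end{enumerate}
Hence convergence, finite convergence and boundedness are all undecidable for this fixed pair.
\end{theorem}

\begin{proof}
Apply Proposition \ref{simulation} in the planar model, where $x(n)=(16,-160n-16)$. Along an infinite run the codes at least double at every transition, so $n\to\infty$. The numbers $n_N$ have a common denominator, so one dilation makes all vertices and all initial points integral.
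\end{proof}

So far the input has been stored in the initial point. It can instead be stored in one generator of $A$, and then small perturbations of the initial point have no effect on the outcome.

\begin{theorem}\label{thm:open}
In each of Theorems \ref{thm:cones} and \ref{thm:polygons}, the pair $(A,B)$ can be chosen with the following additional property. There are an open ball $\Omega$ and a computable sequence of sets $A_N$, each obtained by adding one rational generator to $A$, such that alternatives {\rm(i)} and {\rm(ii)} hold for the pair $(A_N,B)$ and every initial point in $\Omega$. In the conic case, each $A_N$ is proper.
\end{theorem}

\begin{proof}
Fix a small rational $\mu>0$. Let $a(t)$ be the point of $\ell_t$ whose abscissa exceeds that of $a_2$ by $\mu$, and let $A(t)\coloneqq\conv(A\cup\{a(t)\})$. For small $t\geq0$, the line $\ell_t$ supports $A(t)$ along the edge $[a_2,a(t)]$.

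Since $\mu$ is small, there is a point close to $z_2^*$ whose foot on $\ell_0$ is the midpoint of $[a_2,a(0)]$. By Definition \ref{frame}(e), its mirror image in $\ell_0$ projects into the relative interior of $[b_3,b_4]$. Hence this point has a neighborhood $\Omega$ on which, for all small $t$, the step for $(A(t),B)$ has $\ell_A=\ell_t$ and $\ell_B=F$. This step sends all of $\Omega$ to $z_3(t)$. These choices depend only on the frame, so we may make them before choosing $K$.

Let $t_N$ be the parameter corresponding to $n_N$, which is small when $K$ is large, and put $A_N\coloneqq A(t_N)$. We claim that the orbit of $z_3(t_N)$ is the same for $(A_N,B)$ as for $(A,B)$. It suffices to show that $a(t_N)$ lies on the same side as $A$ of every line $\ell_A$ used by the latter orbit. These lines are of four kinds: lines through $O$ close to the coordinate axes, the line $H$, the lines of Proposition \ref{loop}(ii), and lines $\ell_t$. The first three kinds stay away from $a_2$, and $a(t_N)$ is close to $a_2$. For the last kind we have $0<t<t_N$, because $n$ increases at every transition. The slope of $\ell_t$ increases with $t$, so $a(t_N)$ is above $\ell_t$. This proves the claim.

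Thus every point of $\Omega$ reaches $x(n_N)$ in two steps and then follows the orbit of Proposition \ref{simulation}. In the conic model, we take a ball inside the open cone over $\Omega$. The similarity or dilation used in the preceding proofs completes the argument.
\end{proof}

To conclude, we compare Theorem \ref{thm:polygons} with \cite[Theorem 9]{Liao}, which asserts finite convergence from every initial point for intersecting polyhedral sets in $\R^2$. The proof given there takes the convergence of the iterates from \cite[Theorem 3]{BCS2021}, a result about the product-space reformulation. When $C_T$ is applied directly to $(A,B)$, convergence has to be assumed. The following example shows this independently of our construction. The three-step theorem for planar cones is not affected.

\begin{example}
Let $A=B=\conv\{(0,0),(1,2),(2,1)\}\subseteq\R^2$ and $x=(0,-5)$. Then $R_A(x)=(0,5)$ and $R_B(R_A(x))=(2,-1)$. All three points are at distance $\sqrt{50}$ from $(-5,0)$, so $C_T(x)=(-5,0)$. By symmetry in the diagonal, $C_T(-5,0)=x$. Hence CRM has a two-cycle outside $A\cap B$.
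\end{example}

\end{document}
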